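# Estimating bounded signals in arbitrary 3D domains: Minimax smoothing, adaptation, and functional principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the shape of a three-dimensional (3D) domain limits the recovery of a signal from scattered data. The domain is any known open set of finite volume. The signal is bounded and lies in a Sobolev ball, of any order $s>0$, of a diffusion operator with Neumann conditions. For uniformly random locations and Gaussian errors, a variational formula gives the minimax integrated squared error at every sample size, up to factors depending only on $s$ and on the ratio of the signal bound to the noise level. The formula counts the slow modes of the operator after an optimal reaction term has been added. Projection on these modes attains it, and adaptation to unknown smoothness costs a constant factor. For $s\le2$, a companion formula covers small or zero noise, up to logarithmic factors in the risk and the sample size and an additive remainder of arbitrarily high polynomial order. The first formula also governs the leading principal component of Gaussian images with an eigengap, up to parametric terms. Finally, Laplacian-penalized regression, truncated at the signal bound, is minimax up to constants on sheets and tubes folded with bounded distortion. On a sequence of brush-shaped domains, the untruncated estimator is polynomially suboptimal for every smoothing parameter.

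**KEYWORDS**

functional principal component analysis, irregular domains, minimax risk, Neumann Laplacian, smoothing

## 1 | INTRODUCTION

This article concerns the statistical cost of the shape of a domain. The motivating example is the gray matter of the brain, a thin and heavily folded volume in which nearby points can be far apart within the tissue. Arnone et al. (2023) developed smoothing, regression, and functional principal component analysis (FPCA) for such volumes, through spatial regression with partial differential equation regularization (SR-PDE). Their asymptotic theory keeps the mesh fixed, so it does not measure the effect of geometric complexity. Three questions remain. How accurately can a signal be estimated in a given complicated domain? Which feature of the shape decides this? Does SR-PDE reach that accuracy?

Smoothers that respect a domain have a long history on planar regions and surfaces (Lila et al., 2016; Ramsay, 2002; Sangalli et al., 2013; Wood et al., 2008). The known rates require geometric regularity. They concern a fixed smooth or Lipschitz domain, which enters the constants (Arnone et al., 2022; Doumèche, 2026; Green et al., 2021), spaces with Gaussian heat kernel bounds (Castillo et al., 2014), or graphs with polynomial eigenvalue growth (Kirichenko & van Zanten, 2018). The theory of noiseless Sobolev recovery also assumes regular domains (see Krieg & Ullrich, 2026). Bertin and Klutchnikoff (2026) treat pointwise density estimation at boundary singularities, under local geometric conditions and in specific examples.

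Several general theories avoid geometric assumptions. Pinsker (1980) and Pathak et al. (2024) solve minimax problems over ellipsoids, without a pointwise bound on the signal. Prasadan and Neykov (2024) express the minimax rate of a bounded convex class through its local entropy; this quantity remains to be evaluated, and their estimator is computationally intractable. Closest to our approach, Juditsky and Nemirovski (2018) prove that linear estimators are nearly minimax over intersections of ellipsoids. They lose the logarithm of the number of constraints, and a bounded signal obeys one constraint per point. Arbitrary domains raise a further difficulty, since their Neumann spectrum need not be discrete (Hempel et al., 1991).

Here we obtain the minimax risk for bounded Sobolev signals, under uniform random sampling, on every open set of finite volume. No constant depends on the domain. The eigenvalues alone cannot give such a result in a stable way: we exhibit two domains whose eigenvalues agree within a universal factor, and whose risks have orders $1$ and $n^{-4/7}$. The missing ingredient is a reaction term, which absorbs the modes confined to regions that the sample cannot resolve. We then use the formula to identify shapes on which SR-PDE is optimal and shapes on which it is not.

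Section 2 presents the formula, its discretization, and the minimax theorems. Section 3 treats FPCA. Section 4 studies specific shapes and SR-PDE, and Section 5 discusses extensions and limitations. All proofs are in the Supporting Information that follows the references.

## 2 | NONPARAMETRIC REGRESSION WITH AN OPTIMAL REACTION TERM

Let $\Omega\subset\mathbb R^3$ be a nonempty open set of finite volume $|\Omega|$, with uniform probability measure $P$. Unless a region of integration is displayed, integrals, inner products, and the $L^2$ norm $\|\cdot\|$ refer to $P$. We observe

$$z_i=f(\mathbf p_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the locations $\mathbf p_i\sim P$ and the errors $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. The upper bounds for model (1) use only that the errors are centered with variance at most $\sigma^2$.

Let $K$ be a measurable, symmetric, bounded, and uniformly positive-definite diffusion tensor. On $H^1(\Omega)$ set $a(g,h)=\int K\nabla g\cdot\nabla h$ and $a(g)=a(g,g)$. The associated self-adjoint operator is $L=-\mathrm{div}(K\nabla)$ with homogeneous Neumann conditions. This definition needs no boundary regularity. For $s,R,B>0$, put

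$$\mathcal F=\{f:\|L^{s/2}f\|\le R,\ \|f\|_\infty\le B\},\qquad \mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

The SR-PDE penalty corresponds to $s=2$. We write $\tau^2=\sigma^2+B^2$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$.

A *reaction term* is a measurable function $V:\Omega\to[0,1]$. For $t>0$, let

$$N(t,V)=\mathrm{tr}\,(I-tL-V)_+\in[0,\infty].$$

This is a weighted count of the eigenvalues of $tL+V$ below one. Our formula is

$$\Phi(x)=\inf_{t>0,\;V}\Big\{R^2t^s+B^2\int V+x\,N(t,V)\Big\},\qquad x>0.\tag{2}$$

Its three terms are the smoothing bias, the cost of giving up the region where $V$ acts, and the variance of the remaining modes.

The optimization over $V$ has a dual form. Call a finite family $u=(u_1,\dots,u_k)$ in $H^1(\Omega)$ a *system* if $\|\xi\cdot u\|\le|\xi|$ for all $\xi\in\mathbb R^k$. Orthonormal families are examples. Write $|u|^2=\sum_ju_j^2$ and $a(u)=\sum_ja(u_j)$.

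**Proposition 1.** *For $t,\kappa>0$,*

$$D(t,\kappa):=\min_V\Big\{\kappa\int V+N(t,V)\Big\}=\sup_u\Big\{\int|u|^2-t\,a(u)\Big\},\tag{3}$$

*where the minimum is attained and the supremum is over systems with $|u|^2\le\kappa$ almost everywhere. Moreover, $D$ is continuous and nonincreasing in $t$, and $\min(1,\kappa)\le D\le\kappa$.*

The proof is in Section A. Thus $D(t,\kappa)$ counts the slowly varying modes that fit in $\Omega$ when their total density is capped at $\kappa$.

Fix a minimizer $V_{t,\kappa}$, and let $S_{t,\kappa}$ be the spectral subspace of $tL+V_{t,\kappa}$ for the interval $[0,1/2]$. Its dimension is at most $2D(t,\kappa)$. For a space $S$ with orthonormal basis $(e_l)$, the *projection estimator* is $\hat f_S=\sum_l\{n^{-1}\sum_iz_ie_l(\mathbf p_i)\}e_l$. Each coefficient is unbiased and has variance at most $\tau^2/n$, so

$$\mathbb E\|\hat f_S-f\|^2\le\mathrm{dist}(f,S)^2+\tau^2\dim S/n.\tag{4}$$

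### 2.1 | Finite element discretization

Let $X\subset H^1(\Omega)$ be finite dimensional, for example a space of tetrahedral finite elements. Restricting the form of $tL+V$ to $X$ gives a generalized matrix eigenproblem, with eigenvalues $h_j$. Put $N_X(t,V)=\sum_j(1-h_j)_+$, and let $S_X$ be spanned by the eigenvectors with $h_j\le1/2$.

**Proposition 2.** *We have $N_X\le N$. For $s=2$ and $f\in\mathcal F$,*

$$\mathbb E\|\hat f_{S_X}-f\|^2\le C\Big[R^2t^2+B^2\int V+\frac{\tau^2}{n}N_X(t,V)+\inf_{g\in X}\{\|f-g\|^2+t\,a(f-g)\}\Big].$$

The proof is in Section B. Since $N_X$ is convex in $V$, the reaction term can be chosen by convex optimization before any data are seen. The mesh contributes only the final approximation term.

### 2.2 | Minimax properties

The main step is to show that linear approximation and local entropy match on every domain and at every scale. Given $x>0$, set $\kappa=B^2/x$. By Proposition 1, there is a unique $t_x$ such that

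$$r^2:=R^2t_x^s=xD(t_x,\kappa).\tag{5}$$

**Proposition 3.** *Write $D=D(t_x,\kappa)$. Then $r^2\le\Phi(x)\le2r^2$, and:*

*(i) the space $S_{t_x,\kappa}$, of dimension at most $2D$, approximates every $f\in\mathcal F$ within $Cr$;*

*(ii) $\mathcal F$ contains $M\ge\max(2,e^{cD})$ functions of norm at most $r$, at mutual distances at least $cr$.*

**Theorem 1.** *For every $\Omega$ and $K$ as above, all $s,R,B,\sigma>0$, and every $n\ge1$,*

$$c\,\Phi(\sigma^2/n)\le\mathcal R_n\le C\,\Phi(\tau^2/n)\le C\,(1+B^2/\sigma^2)\,\Phi(\sigma^2/n).$$

*The upper bound is attained by projection on $S_{t_x,\kappa}$ with $x=\tau^2/n$.*

The spaces $S_{t,\kappa}$ do not depend on $s$ or $R$, which permits adaptation.

**Theorem 2.** *For $n\ge4$, there is an estimator $\tilde f$, constructed from the data and $(\Omega,K,B,\sigma)$ alone, such that $\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\le C\,\Phi(\tau^2/n)$ simultaneously for all $s,R>0$.*

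The two bounds of Theorem 1 separate when $\sigma\ll B$. In that regime, a region that receives no observations is costly however accurate the other observations are. The relevant quantity is $\eta(t,\kappa)=\int V_{t,\kappa}$, which equals $\partial D/\partial\kappa$ wherever this derivative exists. Set

$$\Psi(\kappa)=\inf_{t>0}\Big\{R^2t^s+B^2\eta(t,\kappa)+\frac{\sigma^2}{n}D(t,\kappa)\Big\}.$$

**Theorem 3.** *Let $0<s\le2$, $0\le\sigma\le B$, $q\ge1$, and $n\ge3$. There are positive constants $c,C,c_1,C_1$, depending only on $q$, such that*

$$\frac{c}{\log^3n}\,\Psi(C_1n\log^3n)-B^2n^{-q}\le\mathcal R_n\le C\,\Psi\Big(\frac{c_1n}{\log n}\Big)+8B^2n^{-q}.$$

Proposition 3 is proved in Section A, Theorems 1 and 2 in Section B, and Theorem 3 in Section C.

## 3 | FUNCTIONAL PRINCIPAL COMPONENT ANALYSIS

We turn to $m$ images of the same domain. We use the white-noise idealization of images recorded at $n$ voxels,

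$$Y_j=Z_j+\varepsilon W_j,\qquad j=1,\dots,m,\qquad\varepsilon^2=\sigma^2/n.$$

The $W_j$ are standard white noises on $L^2(P)$, the $Z_j$ are centered Gaussian fields with covariance operator $\Sigma$, and all are independent. We assume that the largest eigenvalue of $\Sigma$ is $1$, that the second is at most $1/2$, and that $\mathrm{tr}\,\Sigma\le T$ for a given $T\ge1$. The leading unit eigenfunction $f_1$ belongs to $\mathcal F$. The other components need not be smooth.

Let $\mathcal R^{\rm PC}$ be the minimax value of $\mathbb E\min_\pm\|\hat f\pm f_1\|^2$ over this class.

**Theorem 4.** *If $B\ge2$ and $0<\varepsilon\le1$, then on every domain*

$$c\min\{1,\Phi(\varepsilon^2/m)\}-\frac{\varepsilon^2}{m}\le\mathcal R^{\rm PC}\le C\min\Big\{1,\Phi(\varepsilon^2/m)+\frac Tm\Big\}.$$

*The upper bound is attained by ordinary PCA of the images projected on $S_{t_x,\kappa}$, with $x=\varepsilon^2/m$.*

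The proof is in Section D. Apart from terms of order $1/m$, shape affects FPCA through the same function as smoothing.

## 4 | ANALYSIS OF SPECIFIC SHAPES

Throughout this section $K=I$.

### 4.1 | Folded sheets and tubes

Call $\Omega$ a *$\Lambda$-folding* of $\Omega'$ if there is a homeomorphism between them that, together with its inverse, is locally $\Lambda$-Lipschitz. The folds may be arbitrarily numerous and arbitrarily close to each other.

**Proposition 4.** *(i) On every domain, $\Phi(x)\to0$ as $x\to0$, and*

$$\Phi(x)\ge c\min\big\{B^2,\ x+R^{6/(2s+3)}(x|\Omega|)^{2s/(2s+3)}\big\}.$$

*(ii) A $\Lambda$-folding changes $\Phi$ by at most a factor depending on $\Lambda$ and $s$.*

*(iii) On a $\Lambda$-folding of a box with sides $\ell_1\ge\ell_2\ge\ell_3$, with constants depending on $\Lambda$ and $s$,*

$$\Phi(x)\asymp\min\Big\{B^2,\ \max_{0\le d\le3}R^{2d/(2s+d)}(x\,\ell_1\cdots\ell_d)^{2s/(2s+d)}\Big\}.$$

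Hence no domain is essentially easier than a cube of equal volume. For a folded square sheet of area $\mathcal A$ and thickness $h$, with $s=2$, the surface rate $n^{-2/3}$ gives way to the volume rate $n^{-4/7}$ at $n\asymp\sigma^2\mathcal A/(R^2h^6)$.

### 4.2 | Brushes

Divide the top face of the cube $Q=(0,1)^2\times(-1,0)$ into $k^2$ equal squares. At the center of each, attach a vertical bristle of height $\ell\le1$, with square section of side $b\le1/(2k)$. The resulting *brush* is a connected Lipschitz polyhedron with $1\le|\Omega|\le5/4$. Its bristles have total volume $v=k^2b^2\ell$.

**Proposition 5.** *Let $s=2$, $R=B=\sigma=1$, and $k^2\ge n$. On a brush,*

$$\mathcal R_n\asymp n^{-4/7}+\min(v,\ell^4).$$

*Two brushes with the same $k$ and with $\ell=1$ have Neumann eigenvalues that agree, index by index, within a universal factor.*

Taking $\ell=1$ and $v=1/4$ or $v=1/(4n)$ gives the pair announced in the Introduction. Propositions 4 and 5 are proved in Section E.

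### 4.3 | Results for SR-PDE

Let $s=2$. Suppose that $\Omega$ is connected and that $L$ has discrete spectrum $0=\mu_1<\mu_2\le\cdots$. The SR-PDE estimator $\hat f_\lambda$ minimizes

$$\sum_{i=1}^n\{z_i-g(\mathbf p_i)\}^2+n\lambda\|Lg\|^2\tag{6}$$

over the domain of $L$. It is well defined, because interior elliptic regularity makes point evaluation continuous on this space. For a bounded domain with $C^2$ boundary, it is the default estimator of Arnone et al. (2023), before discretization.

**Theorem 5.** *(a) The risk over $\mathcal F$ of $\hat f_\lambda$, truncated to $[-B,B]$, is at most*

$$4\lambda R^2+\frac{8\tau^2}{n}\sum_j\min\{1,(\lambda\mu_j^2)^{-1}\}.$$

*For a suitable $\lambda$, the risk is at most $C_\Lambda\Phi(\tau^2/n)$ on every $\Lambda$-folding of a box. It is at most $CW\Phi(\tau^2/n)$ whenever $\#\{j:\mu_j\le y\}\le W(1+|\Omega|y^{3/2})$ for all $y\ge0$.*

*(b) Let $R=B=\sigma=1$. There are brushes $\Omega_n$ with $\mathcal R_n\asymp n^{-4/7}$, and signals $f_n\in\mathcal F$, such that the untruncated estimator satisfies*

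$$\mathbb P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f_n\|^2\ge c\,n^{-5/14}\Big)\to1.$$

The proof is in Section F. Part (b) covers every data-driven choice of $\lambda$, including generalized cross-validation. A small $\lambda$ spreads the noise of a single observation along its bristle, whereas a large $\lambda$ erases the signal in the cube.

## 5 | DISCUSSION

The formula relies on the maximum principle and fails for general quadratic penalties. On $\{-1,1\}^n$, let $L$ be a very large multiple of the projection orthogonal to the coordinate functions, and take $B=\sigma=1$. Testing with the coordinates gives $N(t,V)\ge n\int(1-V)$, so $\Phi(1/n)\ge1$. Yet $\mathcal F$ is then essentially an $\ell_1$ ball, whose minimax risk tends to zero.

Two extensions follow directly. First, if the design density relative to $P$ lies between $1/A$ and $A$, Theorem 1 holds with constants depending also on $A$. The divergences in the lower bound change by at most a factor $A$, and truncated least squares replaces (4), by Theorem 1 of Mourtada et al. (2021).

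Second, when $s=2$, one may add a transport field $\mathbf b$, a reaction coefficient $c_0$, and a forcing term $u_0$ to the constraint. With $\beta=\|K^{-1/2}\mathbf b\|_\infty$, we have $\|\mathbf b\cdot\nabla f\|\le(\|Lf\|+\beta^2B)/2$. If $(\beta^2/2+\|c_0\|_\infty)B+\|u_0\|\le R/4$, the resulting class therefore lies between the classes $\mathcal F$ of radii $R/2$ and $5R/2$.

Several questions remain open. We do not know whether the logarithms in Theorem 3 can be removed, or whether that theorem extends to $s>2$. We have not optimized the constants or assessed the estimators numerically. We have also treated the domain as known, whereas in imaging it comes from a segmentation with its own errors.

## SUPPORTING INFORMATION

### A | Duality, approximation, and packing

We use two standard facts, valid on every open set.

**(M1)** The resolvent $J=(I+tL)^{-1}$ is a contraction in $L^1$, $L^2$, and $L^\infty$ (Davies, 1989, Chapter 1).

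**(M2)** If $T:\mathbb R^k\to\mathbb R^k$ is 1-Lipschitz, then $a(Tu)\le a(u)$. If also $|Ty-Ty'|^2\le(y-y')\cdot(Ty-Ty')$ for all $y,y'$, then $a(Tu)\le\sum_ja(u_j,(Tu)_j)$. Both statements follow by passing to the limit in difference quotients.

*Proof of Proposition 1.* Systems correspond to finite-rank operators $\gamma=\sum_ju_j\otimes u_j$ with range in $H^1$ and $0\le\gamma\le I$. These operators form a convex set, on which $|u|^2$ and $a(u)$ are affine. The variational principle for sums of eigenvalues gives

$$N(t,V)=\sup_u\Big\{\int(1-V)|u|^2-t\,a(u)\Big\},$$

with the supremum over all systems. Both sides are infinite if $tL+V$ has essential spectrum below one.

The reaction terms form a convex, weak-star compact subset of $L^\infty$. The expression in braces is affine and weak-star continuous in $V$. The minimax theorem of Fan (1953) therefore shows that the minimum in (3) is attained and equals

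$$\sup_u\min_V\Big\{\int\big(\kappa V+(1-V)|u|^2\big)-t\,a(u)\Big\}=\sup_u\Big\{\int\min(\kappa,|u|^2)-t\,a(u)\Big\}.$$

Replace $u$ by $u\min(1,\sqrt\kappa/|u|)$. This is again a system, because the scalar multiplier is at most one. Its squared length is $\min(\kappa,|u|^2)$, and by (M2) its energy is no larger. This proves (3).

The choice $V=1$ gives $D\le\kappa$, and the constant function $\min(1,\sqrt\kappa)$ gives $D\ge\min(1,\kappa)$. As a finite-valued supremum of nonincreasing affine functions of $t$, $D$ is convex, nonincreasing, and continuous. ∎

We also need a lower bound that follows the plane-wave argument of Kröger (1992). With $e_\omega(\mathbf p)=e^{i\omega\cdot\mathbf p}$, Plancherel's identity gives

$$N(t,V)=\frac{|\Omega|}{(2\pi)^3}\int_{\mathbb R^3}\langle e_\omega,(I-tL-V)_+e_\omega\rangle\,d\omega\ge\frac{|\Omega|}{(2\pi)^3}\int_{\mathbb R^3}\Big(1-t\|K\|_\infty|\omega|^2-\int V\Big)_+d\omega.$$

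Distinguishing whether $\int V\ge1/2$, we obtain

$$D(t,\kappa)\ge\min\{\kappa/2,\ c|\Omega|(t\|K\|_\infty)^{-3/2}\}.\tag{7}$$

**Lemma 1.** *Let $S$ be the spectral subspace of $tL+V$ for $[0,1/2]$. For $f\in\mathcal F$, $\mathrm{dist}(f,S)^2\le C(R^2t^s+B^2\int V)$.*

*Proof.* Put $k=\lceil s/2\rceil$ and $J_V=(I+tL+V)^{-1}$. Since $J-J_V=J_VVJ$,

$$(I-J_V)^k-(I-J)^k=\sum_{i=0}^{k-1}(I-J_V)^{k-1-i}J_VVJ(I-J)^i.$$

By (M1), $\|J(I-J)^if\|_\infty\le2^iB$. The sum applied to $f$ therefore has norm at most $2^kB\|V\|$. Also $\|(I-J)^kf\|\le Rt^{s/2}$, because $\{y/(1+y)\}^k\le y^{s/2}$ for $y\ge0$. Since $I-J_V\ge1/3$ on $S^\perp$,

$$\mathrm{dist}(f,S)\le3^k\|(I-J_V)^kf\|\le3^k(Rt^{s/2}+2^kB\|V\|).$$

Finally, $\|V\|^2\le\int V$. ∎

The next lemma makes a Gaussian field bounded while retaining its linear part. This rounding device is familiar from Grothendieck-type inequalities (see Nesterov, 1998). The resolvent then restores smoothness without losing the bound.

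**Lemma 2.** *Let $u$ be a system with $\nu=\int|u|^2>0$ and $t\,a(u)\le\nu$. For each integer $k\ge1$, there are $M\ge\max(2,e^{c_k\nu})$ functions $g_i$ such that $|g_i|\le|u|$ and $\|J^k(g_i-g_j)\|\ge c_k\sqrt\nu$ for $i\ne j$. Here $c_k>0$ depends only on $k$.*

*Proof.* For a standard Gaussian vector $\xi$, set

$$g_\xi=|u|\sin(\xi\cdot u/|u|),\qquad F_\xi=J^kg_\xi,$$

with $g_\xi=0$ where $u=0$. Then $\|F_\xi\|^2\le\nu$, $\mathbb EF_\xi=0$, and

$$\|F_\xi-F_{\xi'}\|\le\|(\xi-\xi')\cdot u\|\le|\xi-\xi'|.$$

Gaussian integration by parts gives $\mathbb E[\xi_jF_\xi]=e^{-1/2}J^ku_j$. Bessel's inequality, followed by Jensen's inequality for the spectral measures of $tL$, yields

$$\mathbb E\|F_\xi\|^2\ge e^{-1}\sum_j\|J^ku_j\|^2\ge e^{-1}\nu\{1+t\,a(u)/\nu\}^{-2k}\ge\delta\nu,\qquad\delta=e^{-1}4^{-k}.$$

Let $X=\|F_\xi-F_{\xi'}\|$ for independent $\xi,\xi'$. Since $\mathbb EX^2\ge2\delta\nu$ and $X\le2\sqrt\nu$, we have $\mathbb EX\ge\delta\sqrt\nu$. As $X$ is $\sqrt2$-Lipschitz, Gaussian concentration gives

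$$\mathbb P(X\le\delta\sqrt\nu/2)\le e^{-\delta^2\nu/16}.$$

Draw $M=\lceil e^{\delta^2\nu/32}\rceil\ge2$ independent vectors. They form fewer than $e^{\delta^2\nu/16}$ pairs, so with positive probability every pair is separated. ∎

*Proof of Proposition 3.* By monotonicity, for every $t>0$,

$$\min\{R^2t^s,xD(t,\kappa)\}\le r^2\le\max\{R^2t^s,xD(t,\kappa)\}.\tag{8}$$

Since $\Phi(x)=\inf_t\{R^2t^s+xD(t,\kappa)\}$, we get $r^2\le\Phi(x)\le2r^2$. Part (i) follows from Lemma 1, because $B^2\int V_{t_x,\kappa}\le xD=r^2$.

For (ii), put $t=t_x$. By (3), there is a system with $|u|^2\le\kappa$ and $\nu-t\,a(u)\ge D/2$. Apply Lemma 2 with $k=\lceil s/2\rceil$, and set $f_i=rJ^kg_i/\sqrt{2\nu}$. These functions have the required number, norms, and distances. They belong to $\mathcal F$, since (M1) and the inequality $y^{s/2}\le(1+y)^k$ give

$$\|f_i\|_\infty^2\le r^2\kappa/D=B^2,\qquad\|L^{s/2}f_i\|\le t^{-s/2}r=R.\qquad∎$$

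### B | Proofs of Proposition 2 and Theorems 1 and 2

*Proof of Proposition 2.* The min–max principle gives $N_X\le N$, and clearly $\dim S_X\le2N_X$. Let $H=tL+V$, let $H_X$ be the operator of its form on $X$, and let $f_X$ be the projection of $f$ on $X$ for the form of $I+H$. Then

$$\|f-f_X\|^2\le\inf_{g\in X}\{2\|f-g\|^2+t\,a(f-g)\}.$$

Moreover, $H_Xf_X$ is the $L^2$ projection of $Hf+f-f_X$ on $X$. Thus

$$\mathrm{dist}(f_X,S_X)\le2\|H_Xf_X\|\le2(tR+B\|V\|+\|f-f_X\|).$$

Now apply (4). ∎

We use Birgé's form of Fano's lemma (Massart, 2007, Corollary 2.18). If $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log M$, then every rule for identifying the law errs with probability at least $1/7$ under one of them.

*Proof of Theorem 1.* The upper bound follows from (4) and Proposition 3(i) with $x=\tau^2/n$. The last inequality of the theorem holds because $\Phi(Ax)\le A\Phi(x)$ for $A\ge1$.

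For the lower bound, take the functions of Proposition 3(ii) with $x=\sigma^2/n$, multiplied by $\alpha\in(0,1)$. The divergences between the laws of the sample are at most $2n\alpha^2r^2/\sigma^2=2\alpha^2D$. This is at most $\frac12\log M$ when $\alpha$ is small in terms of $s$. An estimator within half the separation of the true function identifies it. Hence $\mathcal R_n\ge cr^2$. ∎

*Proof of Theorem 2.* Put $x=\tau^2/n$ and $\kappa=B^2/x\le n$. If $\kappa<1$, then $\Phi(x)=B^2$ and the zero estimator suffices. Assume $\kappa\ge1$.

For $1\le j\le\lceil\log_2n\rceil$, let $t_j=\inf\{t>0:D(t,\kappa)\le2^j\}$. Set $S_j=S_{t_j,\kappa}$ if $0<t_j<\infty$, and $S_j=\{0\}$ otherwise. Then $\dim S_j\le2^{j+1}$.

Given $(s,R)$, let $j_*\ge1$ be the first index with $D(t_x,\kappa)\le2^{j_*}$. Then $t_{j_*}\le t_x$ and $x2^{j_*}\le2r^2$. If $t_{j_*}>0$, Lemma 1 gives $\mathrm{dist}(f,S_{j_*})\le Cr$ on $\mathcal F$. If $t_{j_*}=0$, then (7) gives $\kappa\le2^{j_*+1}$, so $B^2\le4r^2$ and the same bound holds.

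Take four disjoint subsamples of size $n'=\lfloor n/4\rfloor$, and put $w=\tau^2/n'\le7x$. From the first, compute the estimators $\hat f_{S_j}$. Orthonormalize them in increasing order to obtain $e_j$, with $e_j=0$ in case of linear dependence. We condition on this subsample.

Estimate $\theta_j=\langle f,e_j\rangle$ by the median $\hat\theta_j$ of the averages of $z_ie_j(\mathbf p_i)$ over the other three subsamples. Chebyshev's inequality gives $\mathbb P(|\hat\theta_j-\theta_j|>y)\le3w^2y^{-4}$. With $y_j^2=2^jw$, it follows that

$$\mathbb E(|\hat\theta_j-\theta_j|-y_j)_+^2\le6w^2\int_{y_j}^\infty(y-y_j)y^{-4}dy=2^{-j}w.$$

Let $\tilde\theta_j$ be $\hat\theta_j$ soft-thresholded at $y_j$, and set $\tilde f=\sum_j\tilde\theta_je_j$. We have

$$|\tilde\theta_j-\theta_j|\le\min(|\theta_j|,2y_j)+(|\hat\theta_j-\theta_j|-y_j)_+.$$

Bound the minimum by $2y_j$ for $j\le j_*$ and by $|\theta_j|$ for $j>j_*$. Since $\hat f_{S_{j_*}}$ lies in the span of $e_1,\dots,e_{j_*}$, the conditional risk is at most

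$$2\|f-\hat f_{S_{j_*}}\|^2+2^{j_*+4}w.$$

By (4), its expectation is at most $Cr^2$. ∎

### C | Proof of Theorem 3

**Lemma 3.** *Let $V=V_{t,\kappa}$ and $H=tL+V$. There is an at most countable orthogonal family $(u_j)$ of eigenfunctions of $H$, with norms and eigenvalues at most one, that contains an orthonormal basis of $S_{t,\kappa}$. It satisfies $\sum_ju_j^2\le\kappa$ almost everywhere, with equality on $\{V>0\}$.*

*Proof.* For $\gamma=\sum_ju_j\otimes u_j$, write $\rho_\gamma=\sum_ju_j^2$ and $a(\gamma)=\sum_ja(u_j)$. Take a maximizing sequence $\gamma_l$ in (3). Its energies are bounded, and a subsequence converges in the weak operator topology to some $\gamma$ with $0\le\gamma\le I$. Lower semicontinuity of positive traces gives $\rho_\gamma\le\kappa$ and $a(\gamma)\le\liminf a(\gamma_l)$.

Let $\Pi_\delta$ project on the indicators of the finitely many open cubes of a $\delta$-grid that lie in $\Omega$. Let $U_\delta$ be the uncovered part of $\Omega$. Poincaré's inequality on these cubes gives

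$$\mathrm{tr}\,\gamma_l\le\mathrm{tr}(\Pi_\delta\gamma_l)+C_K\delta^2a(\gamma_l)+\kappa P(U_\delta).$$

Letting $l\to\infty$ and then $\delta\to0$ shows that $\limsup\mathrm{tr}\,\gamma_l\le\mathrm{tr}\,\gamma$. Consequently

$$D\le\mathrm{tr}\,\gamma-t\,a(\gamma)=\int V\rho_\gamma+\mathrm{tr}\{(I-H)\gamma\}\le\kappa\int V+N(t,V)=D.$$

Equality forces $\rho_\gamma=\kappa$ on $\{V>0\}$. It also forces $\gamma$ to be the identity on the spectral subspace $\{H<1\}$ and zero on $\{H>1\}$. Diagonalizing $\gamma$ on $\ker(H-I)$ gives the family. ∎

*Upper bound.* We use Theorem 3 of Cohen et al. (2013). Suppose that an orthonormal basis of $S$ satisfies $\sum_le_l^2\le c_1n/\log n$, with $c_1$ small in terms of $q$. Then least squares on $S$, truncated to $[-B,B]$, has risk at most

$$C\,\mathrm{dist}(f,S)^2+8\sigma^2\dim S/n+8B^2n^{-q}.$$

By Lemma 3, this applies to $S_{t,\kappa}$ with $\kappa=c_1n/\log n$. Lemma 1 completes the bound.

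*Lower bound.* Let $\kappa=C_1n\log^3n$. Fix $t$ such that $\eta=\eta(t,\kappa)\ge n^{-q}$, and put $A=\log_2(8/\eta)$, so that $3\le A\le C\log n$. Steps 1–3 prove that

$$\mathcal R_n\ge c\,r_0^2,\qquad r_0^2=\min\{R^2(t/A)^s,\ B^2\eta/8\}.\tag{9}$$

*Step 1: a concentrated system.* This step is related to the passage from many slow modes to a small nonexpanding set in Arora et al. (2015). By Lemma 3 and monotone convergence, there is a finite subfamily $u$ such that

$$\nu(\theta)=\int(|u|-\theta)_+^2$$

satisfies $\nu(\sqrt\kappa/2)\ge\kappa\eta/8$. Also $\nu(\sqrt\kappa/4)\le\kappa$. Apply the mean value theorem to $\log\nu$ as a function of $\log\theta$. It gives $\theta\in[\sqrt\kappa/4,\sqrt\kappa/2]$ with

$$2\theta\int(|u|-\theta)_+\le A\,\nu(\theta).$$

Write $\nu=\nu(\theta)\ge\kappa\eta/8$, and consider the system $\tilde u=(1-\theta/|u|)_+u$. This vector soft-thresholding map satisfies the second condition of (M2). Testing the eigenvalue equation of $u_j$ with $\tilde u_j$, and using $u_j\tilde u_j\ge0$, we obtain

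$$t\,a(\tilde u)\le t\sum_ja(u_j,\tilde u_j)\le\int u\cdot\tilde u=\nu+\theta\int|\tilde u|\le A\nu.$$

Moreover, $\int|\tilde u|\le2A\nu/\sqrt\kappa$. Put $t'=t/A$ and $J=(I+t'L)^{-1}$. Lemma 2 gives $M\ge\max(2,e^{c_0\nu})$ functions with $|g_i|\le|\tilde u|$ and $\|J(g_i-g_j)\|\ge c_0\sqrt\nu$. Here $c_0\in(0,1)$ is universal.

*Step 2: a common small support.* We use an $L^1$ penalty, as in the compact-support results of Brezis (1974). Set $\beta=c_0^2\sqrt\kappa/(32A)$. For $g\in L^2$, let $F=\mathcal G(g)$ minimize

$$\tfrac12\|F-g\|^2+\tfrac12t'a(F)+\beta\int|F|.$$

The optimality condition is

$$F+t'LF+\beta\zeta=g,\qquad|\zeta|\le1,\quad\zeta F=|F|.\tag{10}$$

By (M1), $\langle\zeta,F-(I+hL)^{-1}F\rangle\ge0$ for $h>0$. Dividing by $h$ and letting $h\to0$ gives $\langle\zeta,LF\rangle\ge0$. Testing (10) with $F$ and with $t'LF$ thus gives $\|F\|\le\|g\|$ and $\|t'LF\|\le\|g\|$. Since $s\le2$, interpolation yields $\|L^{s/2}F\|\le t'^{-s/2}\|g\|$. Furthermore,

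$$\|Jg-F\|^2\le\langle(I+t'L)(Jg-F),Jg-F\rangle=\beta\langle\zeta,Jg-F\rangle\le\beta\int|g|.$$

For $g=g_i$, the last term is at most $c_0^2\nu/16$. The functions $\mathcal G(g_i)$ are therefore separated by $c_0\sqrt\nu/2$.

The map $\mathcal G$ is odd. It preserves order, as one sees by testing the difference of two equations (10) with the positive part of the difference of their solutions. Hence $|\mathcal G(g_i)|\le\bar F:=\mathcal G(|\tilde u|)\le\sqrt\kappa$. Test the equation of $\bar F$ with $\min(\bar F/h,1)$ and let $h\to0$. The set $E=\{\bar F>0\}$ then satisfies

$$P(E)\le\beta^{-1}\int|\tilde u|\le CA^2\nu/\kappa.$$

In conclusion, the functions $f_i=r_0\mathcal G(g_i)/\sqrt\nu$ belong to $\mathcal F$ and vanish outside $E$. They have norm at most $r_0$ and are separated by $\delta r_0$, where $\delta=c_0/2$.

*Step 3: a prior that withstands noiseless observation.* Let $k=10n$. Draw $I_0,\dots,I_k$ uniformly from $\{1,\dots,M\}$ and $U_1,\dots,U_k$ uniformly from $[-1,1]$, all independently. Set

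$$f=\frac12f_{I_0}+\frac{\delta}{8k}\sum_{l=1}^kU_lf_{I_l}.$$

This function belongs to $\mathcal F$ by convexity and symmetry. An estimator with error below $\delta r_0/8$ identifies $I_0$. We may assume $\sigma=0$, since noise only randomizes the decision rule.

Condition on the locations. Let $d\le n$ of them lie in $E$, and let $y_l\in\mathbb R^d$ collect the values of $f_{I_l}$ there. Among $y_1,\dots,y_k$, choose a basis of their span with maximal volume, indexed by $\mathcal B$. Call $I_0$ *good* if $y_0$ is a combination of this basis with coefficients in $[-1,1]$.

If $I_0$ is not good, Cramer's rule shows that index $0$ belongs to every maximal-volume basis chosen from $y_0,\dots,y_k$. At most $d$ indices have this property. By exchangeability, $I_0$ fails to be good with probability at most $d/(k+1)\le0.1$.

Now reveal $I_1,\dots,I_k$ and the $U_l$ with $l\notin\mathcal B$, and subtract the known terms from the data. For each good value of $I_0$, the coordinates of the result are uniform on a cube of side $\delta/(4k)$ inside $[-1,1]^{\mathcal B}$. The decision regions of a rule are disjoint, so its success probabilities over the good values sum to at most $(8k/\delta)^d$. Its conditional success probability is therefore at most

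$$0.1+(80n/\delta)^d/M.$$

By Markov's inequality, $d\le10nP(E)$ with probability at least $0.9$. For $C_1$ large enough, this event implies $d\log(80n/\delta)\le c_0\nu/2\le\frac12\log M$. The overall success probability is then at most $0.2+2^{-1/2}<0.91$, which proves (9).

*Step 4: conclusion.* Take any $t$ with $R^2t^s>C_2\mathcal R_n\log^2n$, where $C_2$ is large in terms of $q$. By (9),

$$B^2\eta(t,\kappa)\le C\mathcal R_n+B^2n^{-q}.$$

If $\sigma>0$, Theorem 1 and (8) give $\sigma^2D(t,nB^2/\sigma^2)/n\le C\mathcal R_n$. Since $\sigma\le B$, (3) gives

$$D(t,\kappa)\le(\kappa/n)D(t,n)\le(\kappa/n)D(t,nB^2/\sigma^2).$$

Taking the infimum over these $t$ yields $\Psi(\kappa)\le C\mathcal R_n\log^3n+B^2n^{-q}$. ∎

### D | Proof of Theorem 4

Use Proposition 3 with $x=\varepsilon^2/m$. Let $\Pi$ project on $S=S_{t_x,\kappa}$.

*Upper bound.* Since the loss is bounded, we may assume that $r^2+T/m$ is below a small constant. The projected images have covariance $\Gamma=\Pi\Sigma\Pi+\varepsilon^2\Pi$, with $\|\Gamma\|_{\rm op}\le2$ and $\mathrm{tr}\,\Gamma/m\le T/m+2r^2$. Let $\hat\Gamma$ be their sample second-moment operator, let $\hat f$ be its leading unit eigenvector, and put $\Delta=\|\hat\Gamma-\Gamma\|_{\rm op}$. The Gaussian covariance bound of Koltchinskii and Lounici (2017) gives

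$$\mathbb E\Delta^2\le C\{\|\Gamma\|_{\rm op}\mathrm{tr}\,\Gamma/m+(\mathrm{tr}\,\Gamma/m)^2\}\le C(T/m+r^2).$$

The operator $G=\hat\Gamma-\varepsilon^2\Pi$ satisfies

$$\|Gf_1-f_1\|\le\Delta+2\|f_1-\Pi f_1\|\le\Delta+Cr.$$

If $\Delta\le1/4$, the spectrum of $G$ on $\hat f^\perp$ is at most $3/4$. The component of $f_1$ orthogonal to $\hat f$ then has norm at most $4(\Delta+Cr)$. Thus $\min_\pm\|\hat f\pm f_1\|^2\le32(\Delta+Cr)^2$. This inequality is trivial when $\Delta>1/4$, and taking expectations gives the bound.

*Lower bound.* If $D$ is below a constant, the claimed bound is nonpositive for small $c$. We may therefore assume that $D$ is large.

The functions of Proposition 3(ii) have means in $[-r,r]$. Keep a fixed fraction of them whose means differ by at most half their separation. Center these functions and multiply them by $\alpha\min(1,1/r)$, with $\alpha\le1/4$. This gives $M'\ge\max(2,e^{cD})$ functions $g_i$ with mean zero, with norms at most $\alpha\min(1,r)$, and with distances at least $c\alpha\min(1,r)$.

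Set $h_i=(1+g_i)/\|1+g_i\|$. These functions belong to $\mathcal F$, since $L1=0$ and $|h_i|\le1+B/2\le B$. Their inner products are positive. Also $\|h_i-h_j\|\asymp\|g_i-g_j\|$, since $g_i=h_i/\int h_i-1$.

For $\Sigma=h_i\otimes h_i$, the pairwise divergences are

$$\frac{m(1-\langle h_i,h_j\rangle^2)}{2\varepsilon^2(1+\varepsilon^2)}\le\frac{m\|h_i-h_j\|^2}{2\varepsilon^2}\le C\alpha^2D.$$

For small $\alpha$, Birgé's lemma gives $\mathcal R^{\rm PC}\ge c\min(1,r^2)$. ∎

### E | Proofs of Propositions 4 and 5

*Proof of Proposition 4.* (i) Fix $t$. Take the cubes of a $\delta$-grid contained in $\Omega$, with $\delta\le\pi\sqrt t$, and let $V$ be the indicator of the uncovered set $U_\delta$. On functions with zero mean in every cube, the form of $tL+V$ dominates the squared norm. Hence $N(t,V)<\infty$, and

$$\limsup_{x\to0}\Phi(x)\le R^2t^s+B^2P(U_\delta).$$

Let $\delta\to0$ and then $t\to0$. For the lower bound, Proposition 1 and (7) give $D\ge c\min\{\kappa,1+|\Omega|t^{-3/2}\}$. It remains to minimize over $t$.

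(ii) Composition with the folding map changes squared norms and energies by at most a factor $A=A(\Lambda)\ge1$. Composing a system and dividing it by $\sqrt A$ gives a system that obeys the same density cap. By (3), $D_\Omega(t/A^2,\kappa)\ge A^{-2}D_{\Omega'}(t,\kappa)$. The same holds with the domains exchanged.

(iii) On the box, put

$$G(t)=\prod_{i=1}^3(1+\ell_i/\sqrt t)\asymp\max_{0\le d\le3}\ell_1\cdots\ell_d\,t^{-d/2}.$$

The eigenfunctions are products of cosines, with squares at most $8$. At most $G(t)$ of them have eigenvalue below $1/t$, and a number $N'\ge cG(t)$ have eigenvalue at most $1/(2t)$. Use the latter in (3), multiplied by $\min\{1,\kappa/(8N')\}^{1/2}$. Together with the choices $V=0$ and $V=1$, this gives $D\asymp\min\{\kappa,G(t)\}$. Minimize over $t$ and apply (ii). ∎

*Proof of Proposition 5.* By Theorem 1, it suffices to evaluate $\Phi(1/n)$, for which $\kappa=n$.

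If $V$ is the indicator of the bristles, Neumann bracketing gives $N(t,V)\le C(1+t^{-3/2})$. Hence $\Phi(1/n)\le C(n^{-4/7}+v)$.

Next, compare each point of a bristle with the point at distance $\ell$ below it. Integration along vertical lines gives

$$\int_\Omega g^2d\mathbf p\le3\int_Qg^2d\mathbf p+2\ell^2\int_\Omega|\nabla g|^2d\mathbf p.\tag{11}$$

Suppose that $t\ge4\ell^2$ and that $g|_Q$ is orthogonal to the Neumann eigenfunctions of $Q$ with eigenvalue below $6/t$. Then (11) gives $\|g\|^2\le t\,a(g)$. Thus $N(t,0)\le C(1+t^{-3/2})$ for such $t$, and $\Phi(1/n)\le C(n^{-4/7}+\ell^4)$.

The lower bound $cn^{-4/7}$ follows from Proposition 4(i). Let $u_j=\sqrt n\sin(\pi p_3/\ell)$ on bristle $j$, and $u_j=0$ elsewhere. These functions have disjoint supports and squared norms $nb^2\ell/(2|\Omega|)\le1$, so they are admissible in (3). For $t\le\ell^2/(2\pi^2)$, they give $D(t,n)\ge nv/5$. Therefore $\Phi(1/n)\ge c\min(v,\ell^4)$.

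Finally, let $\ell=1$. By (11), $\mu_2\ge1/4$. For $y\ge1$, Neumann bracketing bounds $\#\{j:\mu_j\le y\}$ by

$$(1+\sqrt y)^3+k^2(1+\sqrt y)(1+b\sqrt y)^2\le C(y^{3/2}+k^2\sqrt y).$$

The Dirichlet eigenfunctions of $Q$ and the vertical sines on the bristles give the matching lower bound for $y\ge C$. Hence $\mu_j\asymp\max\{1,\min(j^2/k^4,j^{2/3})\}$ for $j\ge2$, whatever the value of $b$. ∎

### F | Proof of Theorem 5

*Part (a).* We adapt the leave-one-out argument of Mourtada et al. (2021). Add an independent observation, keeping the penalty weight $n\lambda$. Let $\mathbf S$ be the resulting smoothing matrix, which is symmetric and satisfies $0\le\mathbf S\le I$. Bold versions of functions denote their values at the $n+1$ locations. The estimator $\hat f^{(i)}$ that omits observation $i$ satisfies

$$(1-S_{ii})\{\hat f^{(i)}(\mathbf p_i)-f(\mathbf p_i)\}=(\mathbf S\mathbf f-\mathbf f)_i+\sum_{j\ne i}S_{ij}\epsilon_j.$$

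Comparison with $f$ in the noiseless criterion gives $|\mathbf S\mathbf f-\mathbf f|^2\le n\lambda R^2$. Given the locations, the second moments of the right-hand sides therefore sum to at most $n\lambda R^2+\sigma^2\mathrm{tr}\,\mathbf S$.

At most $2\,\mathrm{tr}\,\mathbf S$ indices have $S_{ii}>1/2$, and each contributes at most $4B^2$ after truncation. By exchangeability, the risk is at most

$$4\lambda R^2+8\tau^2\,\mathbb E\,\mathrm{tr}\,\mathbf S/(n+1).$$

Let $\psi_j$ be the orthonormal eigenfunctions of $L$, and let $j_0=\#\{j:\lambda\mu_j^2\le1\}$. If $y$ is orthogonal to $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{j_0}$, then

$$y^\top\mathbf Sy=\sup_g\{2y^\top\mathbf g-|\mathbf g|^2-n\lambda\|Lg\|^2\}\le\sum_{j>j_0}\frac{(y^\top\boldsymbol\psi_j)^2}{n\lambda\mu_j^2}.$$

Thus $\mathrm{tr}\,\mathbf S\le j_0+\sum_{j>j_0}|\boldsymbol\psi_j|^2/(n\lambda\mu_j^2)$. Since $\mathbb E|\boldsymbol\psi_j|^2=n+1$, the stated risk bound follows.

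Put $\lambda=t^2$ and sum over dyadic ranges of eigenvalues. The series in the theorem is at most $C_\Lambda G(t)$ on a folded box, because $G(2^{-i}t)\le2^{3i/2}G(t)$. Under the counting assumption it is at most $CW(1+|\Omega|t^{-3/2})$. The risk is also at most $4B^2$. Minimizing over $t$ and applying Proposition 4 finishes the proof.

*Part (b).* Take

$$\ell=n^{-1/7},\qquad k=\lceil n^{15/28}\rceil,\qquad b=\frac1{2k},\qquad\lambda_0=\frac{\ell^3}{nb^2}\asymp n^{-5/14}.$$

Proposition 5 gives $\mathcal R_n\asymp n^{-4/7}$. Fix a nonzero $\chi\in C_c^\infty(Q)$. For a large constant $A$ and a small constant $\alpha$, set

$$\omega^4=A/\lambda_0,\qquad h=\alpha\omega^{-4}\chi\cos(\omega p_1),\qquad f=Lh.$$

For large $n$, we have $f\in\mathcal F$, $\|f\|\asymp\|f\|_\infty\asymp\omega^{-2}$, and $\|h\|\le C\omega^{-4}$.

*Large smoothing parameters.* Let $T_\lambda y$ minimize (6) for the data vector $y$, and let $\mathbf S_\lambda$ be the smoothing matrix. Comparison with the zero function gives $n\lambda\|LT_\lambda y\|^2\le|y|^2$. Hence

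$$|\langle T_\lambda y,f\rangle|=|\langle LT_\lambda y,h\rangle|\le\|h\|\,|y|/\sqrt{n\lambda}.\tag{12}$$

For the noiseless data $y=\mathbf f$ and $\lambda\ge\lambda_0$, this is at most $CA^{-1/2}\|f\|^2\le\|f\|^2/4$.

Put $X(\lambda)=\langle T_\lambda\boldsymbol\epsilon,f\rangle$. Differentiating the normal equations gives $\partial_\lambda T_\lambda=-\lambda^{-1}T_\lambda(I-\mathbf S_\lambda)$. By (12), $X'(\lambda)$ is a linear form in $\boldsymbol\epsilon$ with norm at most $\|h\|n^{-1/2}\lambda^{-3/2}$. Since $X(\infty)=0$,

$$\mathbb E\sup_{\lambda\ge\lambda_0}|X(\lambda)|\le2\|h\|/\sqrt{n\lambda_0}=o(\|f\|^2).$$

With probability tending to one, $\langle\hat f_\lambda,f\rangle\le\|f\|^2/2$ for all $\lambda\ge\lambda_0$. On this event, $\|\hat f_\lambda-f\|^2\ge\|f\|^2/4\ge c\lambda_0$.

*Small smoothing parameters.* Let $g=\hat f_\lambda$ with $\lambda\le\lambda_0$. Consider a bristle $U$ that contains exactly one location $\mathbf p_i$, lying in its middle third. Put

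$$M^2=\frac1{b^2\ell}\int_Ug^2d\mathbf p,\qquad\theta=\frac{|\Omega|\{z_i-g(\mathbf p_i)\}}{n\lambda}.$$

Extend $g|_U$ by repeated even reflection across the lateral faces, obtaining $\tilde g$ on $\mathbb R^2\times(0,\ell)$. A test function on this slab, summed over the reflection group and restricted to $U$, belongs to the domain of $L^2$ after extension by zero. The normal equations therefore give

$$\Delta^2\tilde g=\theta\sum_{\mathbf p'}\delta_{\mathbf p'},$$

where $\mathbf p'$ ranges over $\mathbf p_i$ and its images.

Take a fixed $\phi\in C_c^\infty(0,1)$ equal to one on $[1/3,2/3]$. Testing the normal equations with $\phi(p_3/\ell)$ on $U$ gives $|\theta|\le Cb^2\ell^{-3}M$.

Let $E$ be the fundamental solution $-|\mathbf p|/(8\pi)$ of $\Delta^2$, cut off smoothly at scale $\ell$ inside the ball of radius $\ell/4$. Then $\Delta^2E=\delta_0+w$, where $|w|\le C\ell^{-3}$ and $w$ is supported in that ball. Thus

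$$g(\mathbf p_i)=\theta\sum_{\mathbf p'}E(\mathbf p_i-\mathbf p')-(w*\tilde g)(\mathbf p_i).$$

Since $b\le\ell$, a ball of radius $\ell/4$ meets at most $C\ell^2/b^2$ copies of $U$. It follows that

$$|g(\mathbf p_i)|\le C|\theta|\ell^3/b^2+CM\le CM.$$

Also $|z_i-g(\mathbf p_i)|\le n\lambda_0|\theta|\le CM$. As $f$ vanishes on $U$, we have $z_i=\epsilon_i$. Hence

$$\int_U(g-f)^2d\mathbf p\ge c\,b^2\ell\,\epsilon_i^2\qquad\text{for all }\lambda\le\lambda_0.$$

The number of locations in the middle thirds is binomial, with mean of order $n\ell\to\infty$. The expected number of these that share a bristle with another location is $O(n\ell\cdot nb^2\ell)=o(n\ell)$. The errors are independent of the locations. With probability tending to one, the sum of $\epsilon_i^2$ over the remaining locations is therefore at least $cn\ell$. On this event,

$$\inf_{\lambda\le\lambda_0}\|\hat f_\lambda-f\|^2\ge c\,nb^2\ell^2\asymp n^{-5/14}.$$

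The two ranges of $\lambda$ together prove (b). ∎
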